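# Trading the Gap for Speed: Nearly Tight Query Bounds for Significant PageRanks in Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The SignificantPageRanks problem of Borgs, Brautbar, Chayes and Teng asks for a set that includes every node of PageRank at least $\Delta$ and excludes every node of PageRank below $\Delta/c$. On $n$ nodes with teleportation probability $\alpha$, their algorithm takes time $\tilde O(n/(\alpha\Delta))$, and their lower bound is $\Omega(n/\Delta)$. Neither bound improves when the gap $c$ is large.

We determine the query complexity of this problem on simple undirected graphs, jointly in $n$, $\Delta$, $\alpha$ and $c$, up to one factor of $\log(n/\Delta)$. We assume that $\alpha\le 1/4$, that $1\le\Delta\le n/10^4$, and that $c\le 2\Delta$ is bounded away from $1$. With $h=n/\Delta$ and $\hat c=\min\{c,1/\alpha\}$, the complexity is

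$$\min\left\{\frac{h}{\alpha\sqrt{\hat c}},\ \ \frac{h^2}{\alpha\hat c},\ \ \Big(\frac{nh}{\alpha\sqrt{\hat c}}\Big)^{1/2},\ \ \Big(\frac{n^2h^2}{\alpha\hat c}\Big)^{1/3},\ \ nh\right\}.$$

In particular, when this quantity is at most $n$ and $c\le\min\{1/\alpha,h^2\}$, a gap of $c$ buys a speedup of $\sqrt c$ and no more, up to the logarithmic factor. On directed graphs, $\Omega(\min\{n,h/\alpha\})$ queries are needed for every gap in our range.

The algorithm samples random walks at two time scales. The lower bound uses a graph with many hubs, each of which can be made significant or insignificant by a few hidden edge switches.

## 1 Introduction

One often wants to list the important nodes of a network without reading the whole network. When importance is measured by PageRank, random walks do this, at a price proportional to their length $1/\alpha$. We ask how much of that price is necessary, and how much can be saved by accepting a coarser answer.

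**Significant PageRanks in Undirected Networks.** We normalize PageRank to sum to $n$. Borgs, Brautbar, Chayes and Teng [6] introduced the following problem.

> **SignificantPageRanks:** *The input is a graph on $n$ nodes, a threshold $\Delta\ge1$ and a gap $c>1$. Call a node significant if its PageRank is at least $\Delta$, and insignificant if its PageRank is less than $\Delta/c$. Output a set containing every significant node and no insignificant node.*

Write $h=n/\Delta$. For fixed $\alpha$ and $c$, the results of [6] show that the complexity is $\tilde\Theta(h)$. Their algorithm simulates walks of length $\tilde O(1/\alpha)$, so a factor of $1/\alpha$ separates their two bounds. Their hard instances are undirected. We close this gap for undirected graphs, and find that neither bound is the truth in general.

Throughout the paper we assume

$$0<\alpha\le\tfrac14,\qquad 1\le\Delta\le n/10^4,\qquad 1<c\le2\Delta. \tag{1}$$

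The last condition says that the lower cutoff $\Delta/c$ is at least half the average PageRank. Put $\hat c=\min\{c,1/\alpha\}$ and

$$F=\min\left\{\frac{h}{\alpha\sqrt{\hat c}},\ \ \frac{h^2}{\alpha\hat c},\ \ \Big(\frac{nh}{\alpha\sqrt{\hat c}}\Big)^{1/2},\ \ \Big(\frac{n^2h^2}{\alpha\hat c}\Big)^{1/3},\ \ nh\right\}.$$

**Theorem 1.1.** *Assume (1), and consider SignificantPageRanks on simple undirected $n$-node graphs without isolated nodes.*

*(a) Any algorithm that uses degree, neighbor and adjacency queries, and succeeds with probability at least $2/3$ on every such graph, makes $\Omega(F)$ expected queries on one of them. The implied constant is absolute.*

*(b) Fix $c_0>1$. For $c\ge c_0$ and $\delta\in(0,1)$, there is an algorithm that succeeds with probability at least $1-\delta$ using $O(F\log(h/\delta))$ expected queries. The implied constant depends only on $c_0$. If $F\le n$, the algorithm only samples random nodes and random neighbors of visited nodes, and its expected running time obeys the same bound.*

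**Trading the Gap for Speed.** To read the formula, fix $2\le c\le\min\{\Delta,h^2\}$ and let the walk length grow. The exponent of $1/\alpha$ is then successively $\frac12,\,1,\,\frac12,\,\frac13,\,0$.

| Range of $1/\alpha$ | $F$ |
|---|---|
| up to $c$ | $h/\sqrt\alpha$ |
| $c$ to $\Delta\sqrt c$ | $h/(\alpha\sqrt c)$ |
| $\Delta\sqrt c$ to $nh/\sqrt c$ | $\big(nh/(\alpha\sqrt c)\big)^{1/2}$ |
| $nh/\sqrt c$ to $nhc$ | $\big(n^2h^2/(\alpha c)\big)^{1/3}$ |
| above $nhc$ | $nh$ |

The first two rows form the sublinear range $F\le n$. There the algorithm of [6] can be improved by a factor of about $\sqrt{\hat c}$ in its own access model. The accelerated rate $h/\sqrt\alpha$ is reached once the gap has order $1/\alpha$, and a wider gap gives nothing further.

For any fixed gap the formula reduces to

$$F=\Theta\Big(\min\Big\{\frac n{\alpha\Delta},\ \frac n{\sqrt{\alpha\Delta}},\ \frac{n^2}\Delta\Big\}\Big).$$

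**Sampling at Two Time Scales.** Here is the idea behind the second row. A node can have large PageRank because many walks reach it, or because the walks that reach it keep returning. In the first case, about $h/\sqrt c$ full-length walks suffice. In the second case we use the fact that a significant node of an undirected graph has at least $\Delta$ neighbors. Since returns are quick, short walks from these neighbors also reach the node. About $h$ walks of length $1/(\alpha\sqrt c)$ then certify a PageRank of $\Delta/c$. The two samples have the same cost.

**Feeding and Draining.** The lower bound for that row starts from about $h$ hubs of PageRank about $\Delta/\sqrt c$, the geometric mean of the two cutoffs. We can raise a hub above $\Delta$ by linking its neighborhood to a large sparse component. We can also lower it below $\Delta/c$ by linking its neighborhood to a large dense component. An algorithm that omits a hub must rule out the first change, and one that reports it must rule out the second. Each task costs about $h/(\alpha\sqrt c)$ queries.

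**Discussion.** When $F>n$, our upper bound counts queries. We do not claim a matching running time in that range.

The lower bound of [6] holds even if each accessed node reveals its PageRank for free. Ours does not, and it cannot: Remark 5.6 shows that $O(h\log h)$ queries always suffice on undirected graphs in that model.

**Related Work.** Most tight bounds for local PageRank computation treat $\alpha$ as a constant. This includes the single-node bounds of Wang, Wei, Wen and Yang [12] and of Wang [11], the undirected bounds of Bertram and Jensen [5], and the single-source bounds of Jiang, Liu, Luo and Xiao [9].

The closest work is that of Cui, Wei and Yang [7], who allow $\alpha$ to vary. They consider one personalized PageRank value from $u$ to $v$ in an undirected graph with $m$ edges. They show that estimating it to small constant relative error above a threshold $\theta$ has query complexity

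$$\Theta\Big(\min\Big\{m,\ \sqrt{\tfrac{d(v)}{\alpha\theta}},\ \tfrac{\min\{1,d(v)/d(u)\}}{\alpha\theta},\ \tfrac{d(v)}\theta\Big\}\Big).$$

Our fixed-gap formula has the same shape, with $\theta=1/h$ and $d(v)=n$, although we must find and classify all the targets. Their result does not address large gaps. To our knowledge, the dependence on $c$ in Theorem 1.1 is new in both directions.

We use several known tools:

- Counting all visits of a walk is the complete-path estimator of Avrachenkov, Litvak, Nemirovsky and Osipova [3].
- The factorization of PageRank into a hitting term and a return term appears in Avrachenkov and Litvak [2].
- Our push routine is that of Andersen, Chung and Lang [1], whose $\alpha$-free query bound is highlighted in [7]. Lofgren, Banerjee and Goel [10] combine push, walks and reversibility.
- Hidden edge switches are used for PageRank lower bounds in [4, 5], and [7] hides many random edge changes to capture $\alpha$.
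- Our energy estimate is a form of Thomson's principle [8].

**Organization.** Section 2 fixes notation. Section 3 analyzes a test based on short walks, and Section 4 builds the algorithm from it. Section 5 proves the lower bound.

## 2 Preliminaries

Except in Proposition 5.5, graphs are simple and undirected, have no isolated nodes, and have node set $\{1,\dots,n\}$. We write $d(u)$ for the degree of $u$, and $\mathrm{vol}(B)=\sum_{u\in B}d(u)$. A query asks for the degree of a node, for the $i$th entry of its arbitrarily ordered adjacency list, or whether two nodes are adjacent. Any nodes may be named.

Before each step, a *$\gamma$-walk* stops with probability $\gamma$. Otherwise it moves to a uniformly random neighbor. Its starting position counts as a visit, so it makes $1/\gamma$ visits in expectation.

Let $\pi^\gamma_u(v)$ be the probability that a $\gamma$-walk from $u$ stops at $v$. This equals $\gamma$ times its expected number of visits to $v$. Put $\mathrm{PR}_\gamma(v)=\sum_u\pi_u^\gamma(v)$. We omit $\gamma$ when $\gamma=\alpha$, so $\mathrm{PR}$ is PageRank.

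Reversing paths gives $d(u)\pi_u(v)=d(v)\pi_v(u)$. Consequently,

$$\sum_u d(u)\pi_u(v)=d(v),\qquad \mathrm{PR}(v)=d(v)\sum_u\frac{\pi_v(u)}{d(u)}\le d(v). \tag{2}$$

Both of our bounds use one parameter $t$. Define the decreasing function

$$W(x)=\min\Big\{\frac h{\alpha\sqrt{\hat c}\,x},\ \frac{h^2}{\alpha\hat c\,x^2}\Big\}.$$

Let $t_0$ be the positive solution of $nx=W(x)$, and let $t$ be the point of $[1,h]$ nearest to $t_0$.

**Lemma 2.1.** *We have $F=\min\{nt,W(t)\}$. If $t>1$ then $F=nt$, and if $t<h$ then $F=W(t)$. Moreover,*

$$\alpha\hat c\,t\le\tfrac43\sqrt{\alpha\hat c}. \tag{3}$$

*Proof.* The smaller of the first two terms of $F$ is $W(1)$. The smaller of the next two is $nt_0=W(t_0)$. Thus $F=\min\{W(1),nt_0,nh\}$. Since $W$ decreases, there are three cases:

- If $t_0\le1$, then $F=W(1)\le n$.
- If $1<t_0<h$, then $F=nt_0=W(t_0)$.
- If $t_0\ge h$, then $F=nh\le W(h)$.

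This proves the first assertions. If $t=1$, then (3) follows from $\alpha\hat c\le1$. Otherwise $t^2\le t_0^2\le1/(\alpha\Delta\sqrt{\hat c})$. Hence $(\alpha\hat ct)^2\le\alpha\hat c\cdot\sqrt{\hat c}/\Delta\le\sqrt2\,\alpha\hat c$, by (1). ∎

## 3 Certifying PageRank with Short Walks

A solution for gap $\hat c$ is also a solution for gap $c$. In Sections 3 and 4 we therefore assume $c=\hat c\le1/\alpha$. Define $\beta$ by

$$1-4\beta=\max\{1/2,\,1/c\}.$$

Under the hypothesis of Theorem 1.1(b), $\beta$ is bounded below by a positive constant.

### 3.1 Reaching a Node and Returning to It

Let

$$H_\gamma(v)=\sum_u\Pr[\text{a }\gamma\text{-walk from }u\text{ visits }v],\qquad g_\gamma(v)=\pi_v^\gamma(v).$$

**Lemma 3.1.** *For every node $v$ and every $\gamma\in[\alpha,1)$:*

1. $\mathrm{PR}_\gamma(v)=H_\gamma(v)\,g_\gamma(v)$;
2. $H_\gamma(v)\ge d(v)\,\big(1-\gamma/g_\gamma(v)\big)$;
3. $g_\gamma(v)\ge g_\alpha(v)$;
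4. $(\alpha/\gamma)\,\mathrm{PR}_\gamma(v)\le\mathrm{PR}(v)$.

*Proof.* Item 1 is the Markov property at the first visit to $v$.

Let $\rho$ be the probability that a $\gamma$-walk from $v$ returns to $v$. Its number of visits to $v$ is geometric, so $g_\gamma(v)=\gamma/(1-\rho)$. Conditioning on the first step gives $\rho\le H_\gamma(v)/d(v)$, because the $d(v)$ neighbors are distinct nodes. This proves item 2.

Let $\tau$ be the first return time of the unstopped walk from $v$. Then $\rho=\mathbf E[(1-\gamma)^\tau]$, and so

$$1/g_\gamma(v)=\mathbf E\sum_{0\le i<\tau}(1-\gamma)^i.$$

This is nonincreasing in $\gamma$, which proves item 3.

Finally, $\mathrm{PR}_\gamma(v)/\gamma$ is a sum of expected visit counts. It is therefore nonincreasing in $\gamma$, which proves item 4. ∎

### 3.2 The Walk Test

By item 4, suitably scaled visit counts of short walks never overestimate PageRank in expectation. We turn this into a test.

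Set $\theta=\Delta/(c(1-3\beta))$. Let $R$ be the least integer $R\ge2/\beta$ with $h^3(R+1)e^{-\beta^2R/2}\le\delta/2$. Then $R=O(\log(h/\delta))$.

> **Algorithm 1: WalkTest$(\gamma,M)$**
>
> 1. Perform $R$ independent rounds. In each, run $M$ independent $\gamma$-walks from uniformly random nodes.
> 2. In a round, let $Z(v)$ be $\alpha n/M$ times the total number of visits to $v$. Say that $v$ *passes* if $Z(v)\ge\theta$.
> 3. Return the nodes that pass at least $(1-2\beta)R$ rounds.

The expected number of queries is $O(RM/\gamma)$. So is the expected time, if the counts are kept in a hash table. Write

$$\mu(v)=\mathbf E[Z(v)]=(\alpha/\gamma)\,\mathrm{PR}_\gamma(v).$$

**Lemma 3.2.** *Suppose $\alpha\le\gamma<1$ and $\alpha c/\gamma\le h^2$. With probability at least $1-\delta/2$, WalkTest returns no insignificant node, and returns every node $v$ with*

$$\mu(v)\ge\min\{\Delta,2\Delta/c\}\qquad\text{and}\qquad M\,H_\gamma(v)\ge2n/\beta^3. \tag{4}$$

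*Proof.* First note that $\sum_v\mu(v)/\theta\le\alpha ch/\gamma\le h^3$.

Let $v$ be insignificant, and let $q_v$ be its probability of passing a round. Markov's inequality and Lemma 3.1(4) give $q_v\le\mu(v)/\theta\le1-3\beta$. To be returned, $v$ must pass some round and at least $(1-2\beta)R-1$ of the others. By Lemma A.1, this has probability at most

$$Rq_v\exp\big(-2(\beta R-1)^2/R\big)\le Rq_v\,e^{-\beta^2R/2}.$$

The sum over insignificant nodes is at most $h^3Re^{-\beta^2R/2}$.

Now let $v$ satisfy (4). One walk reaches $v$ with probability $H_\gamma(v)/n$. Given that it does, its number of visits is geometric, so its second moment is at most twice its squared mean. Hence

$$\mathrm{Var}[Z(v)]\le\frac{2n}{MH_\gamma(v)}\,\mu(v)^2\le\beta^3\mu(v)^2.$$

We have $(1-\beta)(1-3\beta)\ge1-4\beta$ and $(1-4\beta)\mu(v)\ge\Delta/c$. Therefore $\theta\le(1-\beta)\mu(v)$. By Chebyshev's inequality, $v$ passes each round with probability at least $1-\beta$. By Lemma A.1, it is omitted with probability at most $e^{-2\beta^2R}$.

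At most $h^3$ nodes have $\mu(v)\ge\theta$, so a union bound finishes the proof. ∎

## 4 Identifying the Significant Nodes

### 4.1 Nodes of Small Degree

When $t>1$, we can afford more than $n$ queries. We use them to settle all nodes of degree below $t\Delta$.

> **Algorithm 2: PushTest**
>
> 1. Query all degrees. Set $\eta=2\beta/t$, and set $p(u)=0$ and $r(u)=1$ for all $u$.
> 2. While some $u$ has $r(u)\ge2\eta d(u)$, *push* $u$: read its list unless already stored, subtract $\eta d(u)$ from $r(u)$, add $\alpha\eta d(u)$ to $p(u)$, and add $(1-\alpha)\eta$ to $r(w)$ for every neighbor $w$.
> 3. Return $\{v:p(v)\ge\Delta/c\}$.

**Lemma 4.1.** *PushTest makes $O(nt)$ queries. It returns no insignificant node, and it returns every significant node of degree less than $t\Delta$.*

*Proof.* Each push lowers $\sum_ur(u)$ by at least $\alpha\eta$, so the loop ends. Once $u$ has been pushed, $r(u)\ge\eta d(u)$ holds forever. Since $\sum_ur(u)\le n$, the pushed nodes have volume at most $n/\eta$. This bounds the number of queries.

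The identity $\pi_u=\alpha\mathbf 1_u+\frac{1-\alpha}{d(u)}\sum_{w\sim u}\pi_w$ shows that pushes preserve

$$\mathrm{PR}=p+\sum_ur(u)\pi_u.$$

At termination, (2) gives $0\le\mathrm{PR}(v)-p(v)\le2\eta d(v)$. The first inequality excludes insignificant nodes. For a significant node with $d(v)<t\Delta$, the second gives $p(v)\ge(1-4\beta)\Delta\ge\Delta/c$. ∎

### 4.2 A Two-Scale Algorithm

Set

$$\kappa=h/t,\qquad s=\min\{\sqrt c,\kappa\},\qquad\gamma=\max\Big\{\alpha,\ \frac{\alpha c}{6s}\Big\}.$$

Then $s\ge1$ and $W(t)=\kappa s/(\alpha c)$. By (3),

$$\gamma st\le\max\{\alpha\sqrt c\,t,\ \alpha ct/6\}\le\max\{\tfrac43\sqrt\alpha,\ \tfrac29\}\le\tfrac23. \tag{5}$$

In particular, $\gamma<1$.

> **Algorithm 3: TwoScalePageRanks.** Return the union of the following sets.
>
> 1. If $t>1$: PushTest.
> 2. If $s<\kappa$: WalkTest$\big(\alpha,\lceil2\kappa/(s\beta^3)\rceil\big)$.
> 3. If $t<h$: WalkTest$\big(\gamma,\lceil6\kappa/\beta^3\rceil\big)$.

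*Proof of Theorem 1.1(b).* We begin with the cost, using Lemma 2.1.

- Step 1 costs $O(nt)=O(F)$.
- If Step 2 runs, then $s=\sqrt c$ and $t<h$. It costs $O(R\kappa/(\alpha\sqrt c))=O(RW(t))=O(RF)$.
- Step 3 costs $O(R\kappa/\gamma)=O(R\kappa s/(\alpha c))=O(RF)$.

If $F\le n$, then $t=1$, so only walks are used.

Lemma 3.2 applies to Step 2 because $c<\kappa^2\le h^2$ there. It applies to Step 3 because $\alpha c/\gamma\le6s\le h^2$. With probability at least $1-\delta$, its conclusion holds for each call that is made. Assume this event. Then no insignificant node is returned.

Let $v$ be significant. If $d(v)<t\Delta$, then $t>1$ by (2), and Step 1 returns $v$. Suppose instead that $d(v)\ge t\Delta$. Then $t<h$, because $d(v)<n$. There are two cases.

*Case 1: $H_\alpha(v)>st\Delta$.* Since $H_\alpha(v)\le n=\kappa t\Delta$, we have $s<\kappa$, so Step 2 runs. In that step $\mu(v)=\mathrm{PR}(v)\ge\Delta$ and $MH_\alpha(v)\ge2n/\beta^3$. Hence $v$ is returned.

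*Case 2: $H_\alpha(v)\le st\Delta$.* Items 1 and 3 of Lemma 3.1 give $g_\gamma(v)\ge g_\alpha(v)\ge1/(st)$. Item 2 and (5) then give $H_\gamma(v)\ge t\Delta/3$. Thus $MH_\gamma(v)\ge2n/\beta^3$ in Step 3. If $\gamma=\alpha$, then $\mu(v)\ge\Delta$. Otherwise,

$$\mu(v)=\frac\alpha\gamma H_\gamma(v)g_\gamma(v)\ge\frac{6s}c\cdot\frac{t\Delta}3\cdot\frac1{st}=\frac{2\Delta}c.$$

Either way (4) holds, and $v$ is returned. ∎

## 5 A Matching Lower Bound

In this section $c$ is again the original gap. Put $C=10^4$ and $N=\lfloor n/8\rfloor$. Then $h\ge C$ and $N\ge n/9$. An algorithm is *correct* if it succeeds with probability at least $2/3$ on every input. We write $S(G)$ for its output on $G$.

### 5.1 Two Tools

**Lemma 5.1.** *Let $G_0$ be a fixed graph, and let $(G,v)$ be a random graph with a marked node. Suppose that each fixed query has different answers in $G$ and $G_0$ with probability at most $\varepsilon$. If an algorithm makes $q$ expected queries on $G_0$, then*

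$$\big|\Pr[v\in S(G)]-\Pr[v\in S(G_0)]\big|\le\varepsilon q.$$

*Proof.* Fix the algorithm's coins. This fixes the queries it makes on $G_0$. The two runs coincide unless one of these queries has a different answer in $G$. Take a union bound over the queries, then average over the coins. ∎

The next lemma describes a hub $v$ whose neighbors are linked to a large, nearly complete bipartite graph. We call that graph a *reservoir*.

**Lemma 5.2 (Feeding and Draining).** *Let $B,X,Y$ be disjoint node sets with no edge leaving their union. Suppose that:*

- *$|X|=\ell$ and $|Y|=N$, nodes of $X$ have degree $N$, and nodes of $Y$ have degree $\ell$;*
- *at least $N/2$ nodes of $Y$ have neighborhood exactly $X$;*
- *$|B|\le2D$ and $\mathrm{vol}(B)\le2\sigma D$, where $D\le N/2$;*
- *$v\in B$ has degree $D$, and has $b\ge1$ distinct neighbors $u_1,\dots,u_b\in B$, each $u_j$ adjacent to some $x_j\in X$.*

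*Then the following hold.*

*(a) If $b\ge32\alpha\sigma D$ and $\sigma D\le\ell N/16$, then $\mathrm{PR}(v)\ge D/(8\ell)$.*

*(b) If $\ell=N$, then $\mathrm{PR}(v)\le8\alpha D^2/b+3D/N$.*

*Proof.* Let $\varphi(u)=\pi_v(u)/d(u)=\pi_u(v)/d(v)$. Since $\pi_u(v)\le\pi_v(v)$, this function is largest at $v$. It satisfies

$$d(u)\varphi(u)=\alpha\mathbf 1[u=v]+(1-\alpha)\sum_{w\sim u}\varphi(w). \tag{6}$$

Multiplying by $\varphi(u)$ and summing over $u$ gives

$$\alpha\varphi(v)=(1-\alpha)\sum_{uw\in E}(\varphi(u)-\varphi(w))^2+\alpha\sum_ud(u)\varphi(u)^2. \tag{7}$$

Let $Y'$ be the set of nodes of $Y$ with neighborhood $X$. Then $|Y'|\ge N/2\ge b$. Average the identity

$$\varphi(v)=[\varphi(v)-\varphi(u_j)]+[\varphi(u_j)-\varphi(x_j)]+[\varphi(x_j)-\varphi(y)]+\varphi(y)$$

over $j\le b$ and $y\in Y'$. The edges $vu_j$ and $u_jx_j$ receive weight $1/b$. An edge $xy$ with $y\in Y'$ receives weight $w_x/|Y'|$, where $w_x$ is the fraction of indices $j$ with $x_j=x$. The squared edge weights therefore sum to at most $2/b+1/|Y'|\le3/b$. Each final term $\varphi(y)$ receives weight $1/|Y'|$.

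Cauchy–Schwarz and (7) now give

$$\varphi(v)^2\le\alpha\varphi(v)\Big(\frac3{(1-\alpha)b}+\frac1{\alpha\ell|Y'|}\Big).$$

Since $\alpha\le1/4$, it follows that

$$\max_u\varphi(u)\le\frac{4\alpha}b+\frac2{\ell N}. \tag{8}$$

For (a), the hypotheses and (8) give $\pi_v(B)\le2\sigma D\max_u\varphi(u)\le1/2$. Summing (6) over $Y'$ gives $\pi_v(Y)\ge\frac38\pi_v(X)$. Hence

$$\pi_v(Y)\ge\tfrac3{11}\,\pi_v(X\cup Y)\ge\tfrac18.$$

By (2), $\mathrm{PR}(v)\ge D\pi_v(Y)/\ell\ge D/(8\ell)$.

For (b), all nodes of $X\cup Y$ have degree $N$. By (2) and (8),

$$\mathrm{PR}(v)=D\sum_u\varphi(u)\le D\Big[2D\Big(\frac{4\alpha}b+\frac2{N^2}\Big)+\frac1N\Big]\le\frac{8\alpha D^2}b+\frac{3D}N.\qquad∎$$

### 5.2 Hardness of Classifying Known Hubs

**Theorem 5.3.** *Assume (1) and $\alpha c\le10^{-6}$. There is a graph $G_0$ on which every correct algorithm makes $\Omega(F)$ expected queries.*

*Proof.* Here $\hat c=c$, and (3) gives $\alpha ct\le1/750$. Set

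$$\lambda=\lceil t/C\rceil,\qquad D=\lceil8\lambda\Delta\rceil,\qquad\sigma=1+\big\lfloor\min\{\lambda\sqrt c,\ h/C\}\big\rfloor,\qquad k=\lfloor N/D\rfloor.$$

We have $t/C\le\lambda\le\min\{t,2h/C\}$ and $D\le9\lambda\Delta$. The minimum in the definition of $\sigma$ is at least $1$. Hence $\sigma\ge2$, and $\sigma$ lies between that minimum and twice it. Together with $c\le2\Delta$, these facts give

$$\lambda/2\le\sigma\le D\le N/50,\qquad\sigma D\le\lambda N/50,\qquad kD\ge N/2. \tag{9}$$

*The base graph.* Let $G_0$ be the disjoint union of:

- $k$ *gadgets*, each a copy of $K_{\sigma,D}$;
- a sparse reservoir $K_{\lambda,N}$;
- a dense reservoir $K_{N,N}$;
- a cycle on the remaining nodes, of which there are at least $2N$.

In each gadget, designate one node on the side of size $\sigma$ as its hub.

*Switching.* Fix a reservoir with sides $X,Y$, where $|X|=\ell\in\{\lambda,N\}$ and $|Y|=N$. Fix an integer $1\le b\le D$.

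Choose a gadget uniformly. Call its sides $A$ and $U$, with $|A|=\sigma$, and mark its hub $v\in A$. Then make the following choices uniformly and independently:

- distinct nodes $u_1,\dots,u_b\in U$;
- distinct nodes $y_1,\dots,y_b\in Y$;
- nodes $a_j\in A\setminus\{v\}$ and $x_j\in X$ for each $j$, with repetition allowed.

For each $j$, replace the edges $a_ju_j$ and $x_jy_j$ by $u_jx_j$ and $a_jy_j$, reusing the vacated list positions. The graph remains simple and all degrees are preserved. It satisfies the common hypotheses of Lemma 5.2 with $B=A\cup U$.

A fixed neighbor or adjacency query changes its answer only if one particular pair of nodes is removed or added as an edge. For pairs in $A\times U$, $U\times X$, $X\times Y$ and $A\times Y$, the respective probabilities are at most

$$\frac b{kD(\sigma-1)},\qquad\frac b{kD\ell},\qquad\frac b{N\ell},\qquad\frac b{N(\sigma-1)}.$$

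By (9), each query changes with probability at most

$$\frac{4b}{N\min\{\sigma,\ell\}}. \tag{10}$$

*Feeding.* Form $G^+$ using the sparse reservoir and $b=\lceil32\alpha\sigma D\rceil$. We have $b\le D$, since $32\alpha\sigma\le64\alpha ct<1$. Lemma 5.2(a) gives $\mathrm{PR}(v)\ge D/(8\lambda)\ge\Delta$.

Using $\sigma\le2t\sqrt c$ and Lemma 2.1, the bound (10) becomes

$$\varepsilon^+=O\Big(\frac{1+\alpha\sigma\lambda\Delta}{n\lambda}\Big)=O\Big(\frac1{nt}+\frac{\alpha t\sqrt c}h\Big)=O(1/F).$$

*Draining.* Form $G^-$ using the dense reservoir and $b=\lceil16\alpha cD^2/\Delta\rceil$. We have $b\le D$, since $16\alpha cD/\Delta\le144\alpha ct<1$. Lemma 5.2(b) and $\Delta/c\ge1/2$ give

$$\mathrm{PR}(v)\le\frac\Delta{2c}+\frac3{50}<\frac\Delta c.$$

Using $\sigma\ge\min\{t\sqrt c,h\}/C\ge t/C$, the bound (10) becomes

$$\varepsilon^-=O\Big(\frac{1+\alpha c\lambda^2\Delta}{n\sigma}\Big)=O\Big(\frac1{nt}+\max\Big\{\frac{\alpha t\sqrt c}h,\ \frac{\alpha ct^2}{h^2}\Big\}\Big).$$

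The maximum equals $1/W(t)$, so $\varepsilon^-=O(1/F)$.

*Conclusion.* A correct algorithm has $\Pr[v\in S(G^+)]\ge2/3$ and $\Pr[v\in S(G^-)]\le1/3$. In both experiments $v$ is a uniformly random hub, so $\Pr[v\in S(G_0)]$ is the same in both. Two applications of Lemma 5.1 give $(\varepsilon^++\varepsilon^-)q\ge1/3$. Hence $q=\Omega(F)$. ∎

### 5.3 Hardness of Finding a Hidden Hub

Once $c$ has order $1/\alpha$, draining would require more switches than the hub has neighbors. In this range we hide the hub itself.

**Theorem 5.4.** *Assume (1) and $\alpha c>10^{-6}$. There is a graph $G_0$ on which every correct algorithm makes $\Omega(F)$ expected queries.*

*Proof.* Set $\sigma=\lceil\min\{\alpha^{-1/2},h\}/C\rceil$. Since $10^{-6}<\alpha\hat c\le1$,

$$F\le W(1)=\frac{h\min\{\sqrt{\hat c},h\}}{\alpha\hat c}=O(h\sigma).$$

It therefore suffices to prove a bound of $\Omega(h\sigma)$.

We have $\sigma\le2h/C$. We also have $\sigma\le2\Delta$, because $1/\alpha<2\cdot10^6\Delta$. Let $D$ be the least multiple of $2\sigma$ that is at least $8\Delta$. Then $D\le12\Delta$ and $\sigma D\le N/16$. Put $k=\lfloor N/D\rfloor$, so that $k\ge N/(2D)=\Omega(h)$.

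*The base graph.* Let $G_0$ be the disjoint union of:

- $k$ *groups*, each consisting of $D/(2\sigma)$ copies of $K_{\sigma,\sigma}$;
- a star with center $x$ and $N$ leaves;
- a clique on $N$ nodes, with one *pendant* node attached to each;
- a cycle on the remaining nodes.

The clique's component has total PageRank $2N$. By symmetry, each clique node has PageRank at most $2$. Each pendant node thus has PageRank at most $\alpha+2/N<1/2$, and is insignificant.

*Planting a hub.* Choose a group and a pendant node $v$, uniformly and independently. Delete the edge at $v$. From each copy of $K_{\sigma,\sigma}$ in the group, remove a uniformly random perfect matching. Join all $D$ nodes of the group to $v$, using their vacated list positions.

If $\sigma=1$, this completes the graph $G$. The node $v$ is the center of an isolated star, and

$$\mathrm{PR}(v)=\frac{1+(1-\alpha)D}{2-\alpha}\ge\Delta.$$

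If $\sigma\ge2$, then $\alpha\sigma^2\le4/C^2$, so $b=\lceil32\alpha\sigma D\rceil\le D/2$. Choose uniformly $b$ distinct nodes $u_j$ from the left sides of the copies in the group. For each, choose a uniformly random remaining neighbor $a_j\ne v$. Also choose uniformly $b$ distinct leaves $y_j$ of the star. Form $G$ by replacing $a_ju_j$ and $xy_j$ with $u_jx$ and $a_jy_j$, in place.

Apply Lemma 5.2(a) with $\ell=1$, taking $B$ to be the group together with $v$. It gives $\mathrm{PR}(v)\ge D/8\ge\Delta$.

*Detecting the change.* A fixed query names $v$ or its former neighbor with probability at most $2/N$. Any other query changes only if one particular pair not containing $v$ is removed or added. An edge inside a group is removed with probability at most $2/(k\sigma)$.

When $\sigma\ge2$, any other such pair contains a node of the star. It changes with probability at most $4b/N=O(1/n+\alpha\sigma/h)$.

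We have $1/n\le2/(h\sigma)$, and $\alpha\sigma^2\le1$ when $\sigma\ge2$. All these probabilities are therefore $O(1/(h\sigma))$. Correctness requires $\Pr[v\in S(G_0)]\le1/3$ and $\Pr[v\in S(G)]\ge2/3$. Lemma 5.1 now gives $q=\Omega(h\sigma)$. ∎

Theorems 5.3 and 5.4 together prove Theorem 1.1(a).

### 5.4 The Role of the Model

Two simple observations show why Theorem 1.1 is stated for undirected graphs and ordinary queries.

**Proposition 5.5.** *Assume (1). On directed graphs with loops allowed, SignificantPageRanks requires $\Omega(\min\{n,h/\alpha\})$ expected queries, even with access to in-degrees and in-neighbors.*

*Proof.* Let $L=\lceil\min\{1/(2\alpha),\Delta\}\rceil$. The graph $G_0$ has $\lfloor N/L\rfloor$ directed cycles of length $L$. It also has $N$ source nodes, each with one arc to its own partner node. The partners and all remaining nodes have only a loop as their out-arc. Each source has PageRank $\alpha<\Delta/c$.

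Choose a source $v$ uniformly and replace its arc by a loop. Choose $j=\lceil4\Delta/L\rceil$ cycles uniformly, and redirect a uniformly random arc of each to $v$. Then $\mathrm{PR}(v)\ge jL(1-\alpha L)\ge\Delta$.

The lists of any fixed node change with probability $O(j/N)=O(\alpha/h+1/n)$. Lemma 5.1, whose proof applies unchanged, gives the result. ∎

**Remark 5.6.** Suppose that the graph is undirected and that accessed nodes reveal their PageRank, as in the strong query model of [6]. Sample a uniform node $u$, and access $\lceil\mathrm{PR}(u)\rceil$ distinct random neighbors of it. This is possible by (2), and it costs $O(1)$ queries in expectation. A node $v$ is accessed with probability at least

$$\frac1n\Big(1+\sum_{u\sim v}\frac{\mathrm{PR}(u)}{d(u)}\Big)\ge\frac{\mathrm{PR}(v)}n.$$

There are at most $h$ significant nodes, so $O(h\log h)$ repetitions find them all with probability at least $2/3$, for every $\alpha$.

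## Appendix A: A Concentration Bound

**Lemma A.1 (Hoeffding [13]).** *Let $X$ be a sum of at most $R$ independent random variables with values in $[0,1]$. For every $a\ge0$, each of $\Pr[X\ge\mathbf E[X]+a]$ and $\Pr[X\le\mathbf E[X]-a]$ is at most $\exp(-2a^2/R)$.*
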